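\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{cond}{Condition}[section]
\newcommand{\IR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Maximal Inequality for Several Supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajek showed that if $Y_0=0$ and $Y+[Y,Y]$ is a supermartingale, then $Y$ reaches level $a$ with probability at most $1/(1+a)$. We consider $d$ such processes in a common filtration, with arbitrary dependence. The union bound allows one of them to reach level $d-1$ with certainty. It is shown that the highest level that can be reached with certainty is in fact
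$$\sqrt d-\tfrac18\ln d+O(1),$$
and every worst-case quantile of the overall maximum is found to within a universal additive constant. The problem for the largest eigenvalue of a $d\times d$ Hermitian process, with the drift condition read in the semidefinite order, is shown to have exactly the same answer. For $d=2$ and $a\geq 1/2$ the best bound is $4/(3+2a)$.
\end{abstract}

\section{Introduction}

We use semimartingale calculus as in \cite{Protter}, with filtrations satisfying the usual conditions. Let $\gamma>0$, and let $Y$ be a real semimartingale such that $Y_0=0$ and $Y+\gamma[Y,Y]$ is a supermartingale. Hajek \cite{Hajek} proved that
\begin{equation}\label{eq.hajek}
P\Big\{\sup_t Y_t\geq a\Big\}\leq\frac1{1+\gamma a},\qquad a>0.
\end{equation}
He also constructed a process that hits $a$, by a single big jump, with exactly this probability.

This paper asks how likely it is that at least one of $d$ such processes reaches $a$. The union bound gives $d/(1+\gamma a)$, which says nothing if $\gamma a\leq d-1$. If each process has its own filtration, no more can be said, because copies of the extremal process can be coupled at will. But \cite{Hajek} also shows that the cases of equality in \eqref{eq.hajek} are very rigid. This suggests that processes sharing a filtration must pay for coordinating their jumps. We determine how much they pay.

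Matrices can be included in the same argument. Write $\preceq$ and $\prec$ for the semidefinite order on Hermitian matrices and its strict version. A Hermitian process $Z$ is a supermartingale (submartingale) if $v^*Zv$ is one for every fixed vector $v$. The quadratic variation of a Hermitian semimartingale $Y$ is the matrix $[Y,Y]$ with entries $\sum_l[Y_{jl},Y_{lk}]$.

\begin{cond}\label{cond.main}
$Y$ is a semimartingale with values in the $d\times d$ Hermitian matrices, $Y_0=0$, $\gamma>0$, and $Y+\gamma[Y,Y]$ is a supermartingale.
\end{cond}

Let $Y^*=\sup_{t\geq0}\lambda_{\max}(Y_t)$. For $Y=\diag(Y^1,\dots,Y^d)$, the condition says that each $Y^i$ satisfies Hajek's condition in the common filtration, and $Y^*=\max_i\sup_tY^i_t$. No assumption is made about dependence.

\begin{proposition}\label{prop.main}
Suppose Condition \ref{cond.main} holds. Let $B\succ0$ and $L=\tr B^{-1}$. Then
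\begin{equation}\label{eq.main}
P\big\{\gamma Y_t\prec B+(L/4+2)I\ \text{ for all }t\geq0\big\}\geq e^{-L}.
\end{equation}
\end{proposition}

For independent processes, \eqref{eq.hajek} shows that every $\gamma Y^i$ stays below its level $b_i$ with probability at least $\prod_i b_i/(1+b_i)\geq\exp(-\sum_i1/b_i)$. By \eqref{eq.main}, this exponential bound survives arbitrary dependence if each level is raised by $L/4+2$. For example, for fixed $z>0$ the infimum of $P\{\gamma Y^*<zd\}$ tends to $e^{-1/z}$ as $d\to\infty$, just as for independent processes. The union bound gives only $(1-1/z)_+$.

With $B=(d/L)I$, the level in \eqref{eq.main} is $d/L+L/4+2$, which is smallest at $L=2\sqrt d$. The next result shows that both main terms are needed, and identifies the only unbounded correction to them. Put
\begin{equation}\label{eq.f}
f_d(L)=\frac dL+\frac L4+\frac12\ln\Big(1-\frac{L^2}{4d}+d^{-1/4}\Big),\qquad 0<L\leq2\sqrt d,
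\end{equation}
so that $f_d(2\sqrt d)=\sqrt d-\frac18\ln d$.

\begin{proposition}\label{prop.quantile}
There is an absolute constant $C$ such that the following hold for all $d\geq1$, $\gamma>0$ and $0<L\leq2\sqrt d$.\\
(a) Every $Y$ satisfying Condition \ref{cond.main} has $P\{\gamma Y^*<f_d(L)+C\}\geq e^{-L}$.\\
(b) Some diagonal $Y$ satisfying Condition \ref{cond.main} has $P\{\gamma Y^*<f_d(L)-C\}\leq e^{-L}$.\\
(c) Some diagonal $Y$ satisfying Condition \ref{cond.main} has $\gamma Y^*\geq\sqrt d-\frac18\ln d-4$ almost surely.
\end{proposition}

Thus, as the level passes through a window of bounded width around $\sqrt d-\frac18\ln d$, the least possible probability of staying below it goes from zero to at least $e^{-2\sqrt d}$.

The last proposition involves no unspecified constants. Its infima are over all filtered probability spaces.

\begin{proposition}\label{prop.exact}
Fix $\gamma>0$, and let $A\succ0$ have eigenvalues $a_1,\dots,a_d$.\\
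(a) The infimum of $P\{Y_t\prec A\text{ for all }t\}$ over all $Y$ satisfying Condition \ref{cond.main} equals the infimum of $P\{Y^i_t<a_i\text{ for all }i,t\}$ over the diagonal ones.\\
(b) For $d=2$ this infimum is
$$\frac{(4\gamma^2a_1a_2-1)_+}{4(1+\gamma a_1)(1+\gamma a_2)-1}.$$
In particular, for $d=2$ and $a>0$, Condition \ref{cond.main} implies the following bound, which cannot be improved:
\begin{equation}\label{eq.two}
P\{Y^*\geq a\}\leq\min\Big\{1,\frac4{3+2\gamma a}\Big\}.
\end{equation}
\end{proposition}

Section \ref{sec.construction} constructs the processes in Proposition \ref{prop.quantile}(b) and (c). Propositions \ref{prop.main} and \ref{prop.quantile}(a) are proved in Section \ref{sec.bellman}, and Proposition \ref{prop.exact} in Section \ref{sec.value}. Section \ref{sec.discrete} treats discrete time. Intuition and open questions are collected in Section \ref{sec.discussion}, and earlier work is discussed in Section \ref{sec.related}.

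\section{The relay construction}\label{sec.construction}

Let $N$ be a Poisson process of rate $2$, and call its jump times \emph{rings}. A \emph{control} is a bounded process $h=(h_1,\dots,h_n)$ that is predictable in the filtration of $N$. It drives $n$ coordinates by
\begin{equation}\label{eq.control}
dX^i=(h_i^2-1)\,dt+(1+h_i)\,dN .
\end{equation}
Since $d(X^i-\frac12[X^i,X^i])=\frac12(1-h_i^2)(dN-2\,dt)$, each $X^i-\frac12[X^i,X^i]$ is a martingale. So the processes $Y^i=(X^i_0-X^i)/(2\gamma)$ form a diagonal $Y$ satisfying Condition \ref{cond.main}. Say that we \emph{win} if some $X^i$ ever visits $(-\infty,0]$. If all coordinates start at $x$, winning implies $2\gamma Y^*\geq x$.

Two kinds of motion are used. An \emph{idle} coordinate has $h_i=0$. It falls at unit speed, and jumps up by one at each ring. A coordinate \emph{aimed at} $\theta$ has $h_i=\theta-1-X^i_{t-}$ until the next ring, at which it lands on $\theta$. Before that ring, $z=X^i+1-\theta$ solves $\dot z=z^2-1$. If $z(0)=w>0$, then $z$ is bounded on $[0,1/w]$. Indeed, $|z|\leq1$ if $w\leq1$, and otherwise the explosion time is $\tanh^{-1}(1/w)>1/w$.

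Call $(n,x,T)$ \emph{feasible} if some control for $n$ coordinates, all started at $x$, wins almost surely on the event that there is a ring in $(0,T]$. The win may come after time $T$. Every triple with $T\leq0$ is feasible, also for $n=0$. A feasible triple remains feasible, with the same $h$, when $x$ or $T$ is decreased. Define
$$H_n(v)=\sup\{x:(n,x,x-v)\text{ is feasible}\}\in[v,\infty].$$
Then $(n,x,x-v)$ is feasible whenever $x<H_n(v)$.

\begin{lemma}\label{lem.relay}
For $n\geq0$, $v\geq0$ and $w>0$,
$$H_{n+1}(v)\geq\min\{H_n(v)+1/w,\ H_n(w)-1\}.$$
\end{lemma}

\begin{proof}
Let $x$ be less than the minimum, and put $\theta=x+1-w$. Start $n+1$ coordinates at $x$. Until time $1/w$ or the first ring, whichever comes first, keep the first $n$ idle and aim the last at $\theta$. Afterwards, keep the last one idle.

If there is no ring by time $1/w$, the first $n$ coordinates are at $x-1/w<H_n(v)$. Give them a control for the feasible triple $(n,x-1/w,x-1/w-v)$, shifted in time. It wins if there is a ring in $(1/w,x-v]$.

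If there is a ring by time $1/w$, it puts the last coordinate at $\theta$ and the others at a common point no higher than $x+1<H_n(w)$. Give the first $n$ a control for $(n,x+1,\theta)$. If there is another ring within the next $\theta$ time units, this control wins. If not, the last coordinate falls to zero. (If $\theta\leq0$, we have already won.) Hence $(n+1,x,x-v)$ is feasible.
\end{proof}

\begin{lemma}\label{lem.H}
For $n\geq1$ and $v\geq\sqrt n$,
$$H_n(v)\geq v+\frac n{v+\bar s},\qquad\text{where }\ \bar s=4-\ln\max\{1-n/v^2,\ v^{-1/2}\}.$$
\end{lemma}

\begin{proof}
For $n\geq 0$ and $v\geq\max\{1,\sqrt n\}$, let
$$K_n(v)=v+\sum_{k=0}^{n-1}\frac1{v+s_k(v)},\qquad s_k(v)=2+\min\{(1-k/v^2)^{-1},\sqrt v\}.$$
We show by induction that $H_n(v)\geq K_n(v)$. The case $n=0$ is clear. Each $s_k(v)/v$ is nonincreasing in $v$, and therefore so is
$$v+\frac nv-K_n(v)=\sum_{k<n}\frac1v\cdot\frac{s_k(v)/v}{1+s_k(v)/v}.$$
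Let $v^2\geq n+1$, and put $s=s_n(v)\geq3$, $w=v+s$ and $\rho=1-n/v^2$. By the monotonicity just noted,
$$K_n(w)-K_n(v)\geq s+\frac nw-\frac nv=\frac{s(s+\rho v)}{v+s}.$$
Since $s-2$ is either $1/\rho$ or $\sqrt v$, we have $(s-2)(s-2+\rho v)\geq v$. Thus
$$s(s+\rho v)\geq v+4s-4\geq v+2s+1\geq(v+s)(1+1/v).$$
So $K_n(w)-1\geq K_n(v)+1/w=K_{n+1}(v)$, and Lemma \ref{lem.relay} completes the induction.

By Jensen's inequality, it remains to show that the average of $s_0(v),\dots,s_{n-1}(v)$ is at most $\bar s$. With $\alpha=n/v^2$, that average is at most $2+J/\alpha$, where
$$J=\int_0^\alpha\min\{(1-u)^{-1},\sqrt v\}\,du\leq1-\ln\max\{1-\alpha,v^{-1/2}\}.$$
Also $(1-\alpha)J\leq\alpha$, so $J/\alpha\leq J+1$, as needed.
\end{proof}

\paragraph{Example 1: Proof of Proposition \ref{prop.quantile}(c).}
Let $c_n=2\sqrt n-\frac14\ln n-6$. Lemma \ref{lem.H} gives $H_n(\sqrt n)\geq c_n+2$. Also $H_1(0)\geq0\geq c_1$ and $c_{n+1}\leq c_n+n^{-1/2}$. Lemma \ref{lem.relay}, with $v=0$ and $w=\sqrt n$, now shows by induction that $H_n(0)\geq c_n$ for all $n\geq1$.

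Start $d$ coordinates at $x=c_d-2$. We may assume $x>0$, so that $d\geq2$ and $x<c_{d-1}$. Give the first $d-1$ coordinates a control for $(d-1,x,x)$, and keep the last one idle. If there is a ring by time $x$, one of the first $d-1$ wins. Otherwise the last one reaches zero at time $x$. So $2\gamma Y^*\geq c_d-2$ almost surely, which is the assertion.

\paragraph{Example 2: Proof of Proposition \ref{prop.quantile}(b).}
Put
\begin{equation}\label{eq.notation}
T=L/2,\qquad v_0=d/T\geq\sqrt d,\qquad \alpha=d/v_0^2,\qquad \sigma=1-\alpha+d^{-1/4},
\end{equation}
so that $2f_d(L)=v_0+T+\ln\sigma$. Let $\kappa=7-\ln\sigma$ and $v=v_0-\kappa$. Since $0<\kappa\leq7+\frac14\ln d$, there is an absolute constant $d_0$ such that $\kappa\leq d^{1/4}/4$ for $d\geq d_0$. Suppose first that $d\geq d_0$. Then $d/u^2$ varies by at most $d^{-1/4}/2$ as $u$ ranges over a subinterval of $[\sqrt d,\infty)$ of length at most $\kappa$.

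If $v\geq\sqrt d$, it follows that $1-d/v^2+d^{-1/4}\geq\sigma/2$. Also $d^{-1/4}\leq2\max\{1-d/v^2,v^{-1/2}\}$, as is seen by considering $v\leq4\sqrt d$ and $v>4\sqrt d$ separately. So this maximum is at least $\sigma/6$, and $\bar s<\kappa$ in Lemma \ref{lem.H}. Hence $H_d(v)>v+T$, and $(d,v+T,T)$ is feasible. Since $v+T=2f_d(L)-7$ and $P\{N_T=0\}=e^{-L}$, part (b) follows.

If $v<\sqrt d$, then $\sigma\leq\frac32d^{-1/4}$ and $v_0+T=2\sqrt d+(v_0-\sqrt d)^2/v_0\leq2\sqrt d+1$. So $f_d(L)\leq\sqrt d-\frac18\ln d+1$, and Example 1 applies.

Finally, if $d<d_0$, then $f_d(L)-(d/L-1)$ is bounded above by an absolute constant. If $d/L\leq1$, take $Y=0$. Otherwise take $d$ independent extremal processes for \eqref{eq.hajek}, with $\gamma a=d/L-1$. All of them fail with probability $(1-L/d)^d\leq e^{-L}$.

\section{Reformulation and proof of Propositions \ref{prop.main} and \ref{prop.quantile}(a)}\label{sec.bellman}

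As in the construction, it is convenient to work with $X=X_0-2\gamma Y$. Condition \ref{cond.main} then takes the following form.

\begin{cond}\label{cond.X}
$X$ is a $d\times d$ Hermitian semimartingale, $X_0$ is deterministic, and $X-\frac12[X,X]$ is a submartingale.
\end{cond}

Let $\phi(\delta)=\delta-\delta^2/2=\frac12\big(1-(\delta-1)^2\big)$. Call $U:\IR^d\to[0,1]$ a \emph{Bellman function} if it is invariant under permutations of the coordinates and, for every $x$, there is $g\in[0,\infty)^d$ such that
\begin{equation}\label{eq.bellman}
U(x+\delta)\geq U(x)+\sum_ig_i\phi(\delta_i)\qquad\text{for all }\delta\in\IR^d.
\end{equation}
Write $\lambda(M)$ for the vector of eigenvalues of $M$.

\begin{lemma}\label{lem.verify}
Let $U$ be a Bellman function and let $X$ satisfy Condition \ref{cond.X}. Then $U$ is Lipschitz and $U(\lambda(X_t))$ is a submartingale. If, moreover, $U(x)=0$ whenever $\min_ix_i\leq c$, then
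$$P\{X_t\succ cI\text{ for all }t\}\geq U(\lambda(X_0)).$$
\end{lemma}

\begin{proof}
Let $W(M)=U(\lambda(M))$. Take spectral decompositions $M=\sum_ix_ie_ie_i^*$ and $M+\Delta=\sum_jx'_jf_jf_j^*$. Let $G=\sum_ig_ie_ie_i^*\succeq0$, with $g$ as in \eqref{eq.bellman}. Since $\Delta e_i=(M+\Delta-x_iI)e_i$,
$$\tr(G\phi(\Delta))=\sum_ig_i\big(e_i^*\Delta e_i-\tfrac12|\Delta e_i|^2\big)=\sum_{i,j}|f_j^*e_i|^2g_i\phi(x_j'-x_i).$$
The matrix $(|f_j^*e_i|^2)$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. For each permutation $\pi$, symmetry and \eqref{eq.bellman} give $\sum_ig_i\phi(x'_{\pi(i)}-x_i)\leq U(x')-U(x)$. Therefore
\begin{equation}\label{eq.matrix}
W(M+\Delta)\geq W(M)+\tr(G\Delta)-\tfrac12\tr(G\Delta^2)\qquad\text{for all Hermitian }\Delta .
\end{equation}

Taking $\Delta=I$ shows that $\tr G\leq2$. Applying \eqref{eq.matrix} at both $M$ and $M+\Delta$ gives $|W(M+\Delta)-W(M)|\leq2\|\Delta\|+\|\Delta\|^2$. So $W$ and $U$ are Lipschitz. Wherever $W$ is differentiable, which is almost everywhere, $G=\nabla W(M)$. Convolution with a smooth, compactly supported probability density on the Hermitian matrices therefore gives a smooth $[0,1]$-valued function satisfying \eqref{eq.matrix} everywhere, with $G\succeq0$ its gradient. These functions approximate $W$ uniformly. In proving the submartingale property we may thus assume that $W$ is smooth.

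In that case \eqref{eq.matrix} also gives $D^2W(M)(\Delta,\Delta)\geq-\tr(G\Delta^2)$. Use this for the continuous part of It\^o's formula, and \eqref{eq.matrix} for the jumps. With $Z=X-\frac12[X,X]$, the result is that
$$W(X_t)-\int_0^t\tr\big(\nabla W(X_{u-})\,dZ_u\big)$$
is nondecreasing. Apply the Doob--Meyer decomposition to $v^*Zv$ for a countable dense set of vectors $v$. By polarization and uniqueness of the decomposition, $Z$ is a local martingale plus a process that is nondecreasing for $\preceq$. Since $\nabla W\succeq0$, the process $W(X)$ is a local martingale plus a nondecreasing process. Being bounded, it is a submartingale.

For the last claim, let $\zeta=\inf\{t:\lambda_{\min}(X_t)\leq c\}$. By right continuity, $U(\lambda(X_\zeta))=0$ on $\{\zeta<\infty\}$. So $U(\lambda(X_0))\leq E[U(\lambda(X_{t\wedge\zeta}))]\leq P\{\zeta>t\}$. Let $t\to\infty$.
\end{proof}

The Bellman function will be built from the following continuation of $1/y$:
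$$\psi(y)=\begin{cases}1/y,&y\geq7,\\ \frac1{14}\big(1+e^{2(7-y)/7}\big),&y\leq7.\end{cases}$$
Let $p=-\psi'$. The function $\psi$ is positive and $C^2$, and $\psi''$ is positive and decreasing. So $p$ is positive, strictly decreasing and convex. For $y>0$ we have $p(y)\leq y^{-2}$, and hence $\psi(y)\leq1/y$. The minimum of $y+\psi(y)$ is $7-7\ln7+\frac{25}7>-3.1$. Thus
\begin{equation}\label{eq.psi}
y+\psi(y)\geq-\tfrac72\ \text{ for all }y,\qquad\text{and}\qquad y+\psi(y)\geq|y|\ \text{ for }|y|\geq100 .
\end{equation}

\begin{lemma}\label{lem.scalar}
If $p(y)(\delta-1)^2\leq1$, then $\psi(y+\delta)\leq\psi(y)-p(y)\phi(\delta)$.
\end{lemma}

\begin{proof}
For $\delta\neq0$ the inequality says that $R(\delta)\leq p(y)$, where
$$R(\delta)=2\int_0^1(1-u)\psi''(y+u\delta)\,du .$$
The function $R$ is decreasing. If $y\geq7$, the hypothesis gives $\delta\geq1-y$, so it suffices to check $\delta=1-y$. There the inequality reads $\psi(1)\leq1/y+(1-y^{-2})/2$, and it holds because $\psi(1)<0.47$. If $y\leq7$, the hypothesis gives $\delta>-7$, and $R(-7)=p(y)(e^2-3)/7<p(y)$.
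\end{proof}

Let $\beta(s)=\int_0^s(u^{-1}-40u^{-3/2})_+\,du$. Then $\beta(s)=0$ for $s\leq1600$, and $\ln s-10\leq\beta(s)\leq s/2$ for all $s>0$. Define
\begin{align}
F(x,\tau)&=\tfrac12+\tau-\sum_{i=1}^d\psi(x_i-\tau),\nonumber\\
m(x,\tau,s)&=\tfrac12F(x,\tau)+\tfrac12F(x,\tau-2s)+\beta(s),\nonumber\\
U(x)&=\sup_{\tau\in\IR,\ s\geq0}\ 2e^{-2\tau}\,m(x,\tau,s)_+ .\label{eq.U}
\end{align}
The parameter $s$ is needed only for the logarithmic term in \eqref{eq.f}.

\begin{proposition}\label{prop.U}
The function \eqref{eq.U} is a Bellman function, and $U(x)=0$ if $\min_ix_i\leq-4$.
\end{proposition}

\begin{proof}
Symmetry is clear. Since $m\leq\frac12+\tau$ and $e^{-2\tau}(1+2\tau)\leq1$, we have $U\leq1$. With $y=x_1-\tau$,
\begin{equation}\label{eq.coercive}
F(x,\tau)\leq\tfrac12+x_1-(y+\psi(y)).
\end{equation}
Suppose $x_1\leq-4$. By \eqref{eq.psi}, $F\leq0$, so $m\leq0$ for $s\leq1600$. For $s>1600$, one of the two values of $y$ entering $m$ has $|y|\geq s$, so $m\leq-s/2+\beta(s)\leq0$. Thus $U(x)=0$.

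It remains to prove \eqref{eq.bellman}. If $U(x)=0$, take $g=0$. Suppose $U(x)>0$. By \eqref{eq.psi} and \eqref{eq.coercive}, $F(x,\tau)\leq C_x-|\tau|$ for some $C_x$. Hence $m\leq C_x-\frac14(|\tau|+|\tau-2s|)$, and the supremum in \eqref{eq.U} is attained. Fix a maximizer $(\tau,s)$, and set
$$y_i=x_i-\tau,\qquad \bar p_i=\frac{p(y_i)+p(y_i+2s)}2,$$
$$\Sigma(u)=\sum_ip(y_i+u),\qquad\bar\Sigma(u)=\frac{\Sigma(u)+\Sigma(u+2s)}2.$$
Stationarity in $\tau$ gives
\begin{equation}\label{eq.stat}
0<2m(x,\tau,s)=1-\sum_i\bar p_i=1-\bar\Sigma(0).
\end{equation}
Take $g_i=2e^{-2\tau}\bar p_i$. Given $\delta$, put $h_i=\delta_i-1$ and $Q=\sum_i\bar p_ih_i^2$. By \eqref{eq.stat}, inequality \eqref{eq.bellman} becomes
\begin{equation}\label{eq.goal}
U(x+\delta)\geq e^{-2\tau}(1-Q).
\end{equation}
We may assume $Q<1$.

\emph{Case 1: $p(y_i)h_i^2\leq1$ for all $i$.} Lemma \ref{lem.scalar} applies at both $y_i$ and $y_i+2s$. So
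$$m(x+\delta,\tau,s)\geq m(x,\tau,s)+\sum_i\bar p_i\phi(\delta_i)=\tfrac12(1-Q),$$
which gives \eqref{eq.goal}.

\emph{Case 2: $p(y_i)h_i^2>1$ for some $i$, say $i=1$.} Then $s>0$, because $Q<1$. Also $\bar p_1h_1^2>1/2$. Let $\omega=(1-\bar p_1h_1^2)^{1/2}$, so that
\begin{equation}\label{eq.omega}
\sum_{i\geq2}\bar p_ih_i^2<\omega^2<\tfrac12 .
\end{equation}
We bound $U(x+\delta)$ by using the parameters $(\tau-r,s)$, where
$$r=(1-\omega)s+2\sqrt s\geq s/4 .$$

First we estimate the cost of changing $\tau$. Stationarity in $s$ gives $\Sigma(2s)=1-\beta'(s)$. As $\Sigma(2s)<\bar\Sigma(0)<1$, it follows that $s>1600$ and $\Sigma(2s)=1-s^{-1}+40s^{-3/2}$. Thus
$$\Sigma(0)-\Sigma(2s)=2\big(\bar\Sigma(0)-\Sigma(2s)\big)\leq2/s .$$
Since $\Sigma$ is convex, $\Sigma'\geq-s^{-2}$ on $[2s,\infty)$. For $0\leq u\leq r$, convexity and monotonicity now give
\begin{equation}\label{eq.Sigma}
\bar\Sigma(u)\geq\Sigma(u+s)\geq\Sigma(2s+2\sqrt s)\geq1-s^{-1}+38s^{-3/2}.
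\end{equation}
Consequently,
\begin{equation}\label{eq.cost}
m(x,\tau-r,s)=m(x,\tau,s)-\int_0^r(1-\bar\Sigma(u))\,du\geq-(1-\omega)+7s^{-1/2}.
\end{equation}

Next we show that the new arguments of $\psi$ are large. Since $p(y_i)\leq2\bar p_i<2<p(-10)$, the numbers $\hat y_i=\max\{y_i,7\}$ satisfy $\hat y_i\leq y_i+17$. Moreover, $p(y_i)\geq\hat y_i^{-2}$ and $p(y_i+2s)\geq(\hat y_i+2s)^{-2}$. For $i\geq2$, \eqref{eq.omega} gives $p(y_i)h_i^2<1$, so $|h_i|\leq\hat y_i$. For $i=1$, the inequality of arithmetic and geometric means gives $1/\bar p_1\leq\hat y_1(\hat y_1+2s)$. By the Cauchy--Schwarz inequality,
$$|h_1|+\omega s\leq(\bar p_1h_1^2+\omega^2)^{1/2}(1/\bar p_1+s^2)^{1/2}\leq\hat y_1+s .$$
So, for every $i$,
\begin{equation}\label{eq.large}
y_i+r-|h_i|\geq2\sqrt s-17\geq\sqrt s .
\end{equation}

Finally we estimate the gain from $\delta$. If $y$ is $y_i+r$ or $y_i+r+2s$, then \eqref{eq.large} shows that $y$ and $y+\delta_i$ are both at least $\sqrt s>7$. Hence
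$$\psi(y)-\psi(y+\delta_i)=p(y)\Big(\delta_i-\frac{\delta_i^2}{y+\delta_i}\Big)\geq p(y)\big(\delta_i-s^{-1/2}\delta_i^2\big).$$
Let $\tilde p_i=\frac12\big(p(y_i+r)+p(y_i+r+2s)\big)\leq\min\{\bar p_i,1/s\}$. From \eqref{eq.stat}, \eqref{eq.omega}, \eqref{eq.Sigma} and the Cauchy--Schwarz inequality,
$$\sum_i\tilde p_i\geq1-s^{-1},\qquad\tilde p_1|h_1|\leq s^{-1/2},\qquad\sum_{i\geq2}\tilde p_i|h_i|\leq\omega,\qquad\sum_i\tilde p_i\delta_i^2\leq4 .$$
Therefore
$$m(x+\delta,\tau-r,s)-m(x,\tau-r,s)\geq\sum_i\tilde p_i\big(1+h_i-s^{-1/2}\delta_i^2\big)\geq1-\omega-6s^{-1/2}.$$
Adding \eqref{eq.cost} gives $m(x+\delta,\tau-r,s)\geq s^{-1/2}$. Since $r\geq\sqrt s$, we get $U(x+\delta)\geq2e^{-2\tau}e^{2r}s^{-1/2}\geq e^{-2\tau}$. This proves \eqref{eq.goal}.
\end{proof}

By Lemma \ref{lem.verify} and Proposition \ref{prop.U}, Condition \ref{cond.main} implies that for every Hermitian $X_0$,
\begin{equation}\label{eq.master}
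P\{2\gamma Y_t\prec X_0+4I\text{ for all }t\}\geq U(\lambda(X_0)).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop.main}]
Take $X_0=2B+(L/2)I$ in \eqref{eq.master}. Since $\psi(y)\leq1/y$ for $y>0$, we have $m(\lambda(X_0),L/2,0)\geq1/2$. So $U(\lambda(X_0))\geq e^{-L}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.quantile}(a)]
Use the notation \eqref{eq.notation}, and let $d_1$ be a large absolute constant. If $\alpha\leq1/2$ or $d<d_1$, then $\ln\sigma$ is bounded below, and Proposition \ref{prop.main} with $B=(d/L)I$ suffices.

Otherwise put $s=1/\sigma$, $k=60-\ln s$ and $X_0=(v_0+T+k)I=(2f_d(L)+60)I$. For $d_1$ large enough, $1\leq s\leq d^{1/4}$ and $|k|\leq d^{1/4}$. For $u\in\{k,k+2s\}$ we then have $|u|\leq3d^{1/4}$ and $v_0+u\geq\sqrt d/2\geq7$, so
$$d\,\psi(v_0+u)=T-\alpha u+\frac{\alpha u^2}{v_0+u}\leq T-\alpha u+18 .$$
Using $(1-\alpha)s\leq1$ and $\alpha>1/2$, we obtain
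\begin{align*}
m(\lambda(X_0),T,s)&\geq\tfrac12-s+\alpha(k+s)-18+\ln s-10\\
&=\tfrac12-(1-\alpha)s+(1-\alpha)\ln s+60\alpha-28\ \geq\ \tfrac12 .
\end{align*}
Now \eqref{eq.master} gives $P\{\gamma Y^*\leq f_d(L)+32\}\geq e^{-L}$.
\end{proof}

\section{The value function and proof of Proposition \ref{prop.exact}}\label{sec.value}

A \emph{finite strategy} from $x\in\IR^d$ is a sequence that starts at $x$ and makes a bounded number of steps. Each step $\delta$ takes finitely many values, and the conditional expectation of $\phi(\delta_i)$ given the past is nonnegative for every $i$. Held constant between integer times, such a sequence is a diagonal process satisfying Condition \ref{cond.X}.

Let $V(x)$ be the infimum, over finite strategies from $x$, of the probability that all coordinates are positive at all times. The function $V$ is symmetric, is nondecreasing in each coordinate, and vanishes if $\min_ix_i\leq0$.

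\begin{proof}[Proof of Proposition \ref{prop.exact}(a)]
Concatenating strategies shows that $V(x)\leq E[V(x+\delta)]$ whenever $\delta$ takes finitely many values and $E[\phi(\delta_i)]\geq0$ for all $i$. So the convex hull of the points
$$\big(\phi(\delta_1),\dots,\phi(\delta_d),\,V(x)-V(x+\delta)\big),\qquad\delta\in\IR^d,$$
misses the open positive orthant of $\IR^{d+1}$. By the separation theorem, there is a nonzero $(g,g_0)\in[0,\infty)^{d+1}$ with
$$\sum_ig_i\phi(\delta_i)+g_0\big(V(x)-V(x+\delta)\big)\leq0\qquad\text{for all }\delta .$$
Taking $\delta=\one=(1,\dots,1)$ shows that $g_0>0$. Thus $V$ is a Bellman function. By Lemma \ref{lem.verify}, both infima in (a) are at least $V(2\gamma a_1,\dots,2\gamma a_d)$. Finite strategies approach this value; for the first infimum, run them in an eigenbasis of $A$.
\end{proof}

Since $V$ is continuous, letting $A$ increase to $aI$ also shows that, for $a>0$,
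\begin{equation}\label{eq.value}
\inf_YP\{Y^*<a\}=V(2\gamma a\one).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop.exact}(b)]
Let $d=2$ and $D=\{x\in(0,\infty)^2:x_1x_2\geq1\}$. Put
$$U_2(x)=\frac{x_1x_2-1}{(x_1+2)(x_2+2)-1}\ \text{ on }D,\qquad U_2=0\ \text{ elsewhere}.$$
By the proof of (a) and \eqref{eq.value}, it suffices to show that $V=U_2$.

\emph{(Proof that $V\geq U_2$.)} By Lemma \ref{lem.verify}, we need only check \eqref{eq.bellman} at points $x$ with $U_2(x)>0$. On $D$,
$$U_2(x)=1-2\,\one^TM(x)^{-1}\one,\qquad M(x)=\begin{pmatrix}x_1+2&1\\1&x_2+2\end{pmatrix}\succeq2I .$$
Let $b=M(x)^{-1}\one$ and $\Delta=\diag(\delta_1,\delta_2)$. If $x+\delta\in D$, the resolvent identity gives
$$U_2(x+\delta)=U_2(x)+2b^T\Delta b-2b^T\Delta M(x+\delta)^{-1}\Delta b\geq U_2(x)+\sum_i2b_i^2\phi(\delta_i).$$
The right side is concave in $\delta$, positive at $\delta=0$, and nonpositive when $x+\delta\in\partial D$. So it is also nonpositive when $x+\delta\notin D$. This proves \eqref{eq.bellman}.

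\emph{(Proof that $V\leq U_2$.)} For $x\in(0,\infty)^2$ put $w_i=1/(1+x_i)$ and $\eta=w_1+w_2$. Then $D=\{\eta\leq1\}$, and $U_2=(1-\eta)/(1+\eta)$ on $D$. Running the extremal process for \eqref{eq.hajek} in one coordinate shows that
\begin{equation}\label{eq.one}
V(x)\leq\frac{1-w_i}{1+w_i},\qquad i=1,2.
\end{equation}

Given $c>0$, aim the two coordinates at $c$ and $1/c$, as in Section \ref{sec.construction}. Let $x(t)$ be their path before the first ring. Lemma \ref{lem.verify} and optional stopping give, for $t$ less than the explosion time,
\begin{equation}\label{eq.flow}
V(x(0))\leq e^{-2t}V(x(t))+(1-e^{-2t})V(c,1/c).
\end{equation}
The path satisfies $\dot w_1=w_1^2-(1-cw_1)^2$ and $\dot w_2=w_2^2-(1-w_2/c)^2$. Consider the segment
$$w_1=\xi/c,\qquad w_2=c(1-\xi),\qquad0<\xi<1 .$$
On it, both equations reduce to $\dot\xi=\xi^2/c-c(1-\xi)^2$. So a path that starts on the segment stays there until it reaches an endpoint. Substitution gives $\dot\eta=\eta^2-1$ along it.

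First take $c=1$. The segment is then $\partial D$, and $\dot\xi=2\xi-1$. Start from $(z,1/z)$ with $z\neq1$. An endpoint is reached when $e^{-2t}=|2\xi(0)-1|=|z-1|/(z+1)$. There $V(x(t))\to0$ by \eqref{eq.one}. So \eqref{eq.flow} gives
$$V(z,1/z)\leq\Big(1-\frac{|z-1|}{z+1}\Big)V(1,1).$$
On the other hand, apply \eqref{eq.bellman} for $V$ at $(1,1)$, and average over the steps to $(z,1/z)$ and $(1/z,z)$. This gives $V(z,1/z)\geq V(1,1)-O((z-1)^2)$ as $z\to1$. Hence $V(1,1)=0$. It follows that $V=0$ on $\partial D$ and, by monotonicity, outside $D$.

Now let $\eta<1$. Choose $c>1$ with $cw_1+w_2/c=1$, so that $x$ lies on the corresponding segment. Along the path, $\eta$ decreases at a rate bounded away from zero. So $\xi$ reaches $1$ in finite time, and $\eta-w_1\to0$ at that time. The equation for $\eta$ shows that $e^{-2t}(1-\eta)/(1+\eta)$ is constant. Since $V(c,1/c)=0$, \eqref{eq.flow} and \eqref{eq.one} yield
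$$V(x)\leq\lim e^{-2t}\,\frac{1-w_1(t)}{1+w_1(t)}=U_2(x).\qedhere$$
\end{proof}

\section{Discrete time processes}\label{sec.discrete}

\begin{cond}\label{cond.discrete}
$(S_k:k\geq0)$ is an adapted sequence of $d\times d$ Hermitian matrices, $S_0=0$, $\gamma>0$, and $S_k+\gamma\sum_{j=1}^k(S_j-S_{j-1})^2$ is a supermartingale.
\end{cond}

Let $S^*=\sup_k\lambda_{\max}(S_k)$.

\begin{proposition}
(a) Under Condition \ref{cond.discrete}, the bounds in Propositions \ref{prop.main}, \ref{prop.quantile}(a) and \ref{prop.exact}(b) hold with $S$ in place of $Y$.\\
(b) Let $Y$ satisfy Condition \ref{cond.main}, and let $a,\epsilon>0$. There is a diagonal $S$ satisfying Condition \ref{cond.discrete}, with the same $d$ and $\gamma$, such that $P\{S^*\geq a\}\geq P\{Y^*\geq a\}-\epsilon$.
\end{proposition}

\begin{proof}
For (a), the process $S_{\lfloor t\rfloor}$ satisfies Condition \ref{cond.main}. For (b), take a finite strategy $X$ from $2\gamma a\one$ that comes within $\epsilon$ of $V(2\gamma a\one)$. Put $S=\diag(X_0-X)/(2\gamma)$ and use \eqref{eq.value}.
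\end{proof}

\section{Discussion}\label{sec.discussion}

The construction gives an informal explanation of the three terms in \eqref{eq.f}. While one coordinate attempts a big jump, the others bet that it will fail. For unconstrained martingales such bets can be of any size, and the union bound is attained. Here a bet of size $\delta$ earns only $\phi(\delta)$, which is largest at $\delta=1$. So an idle coordinate can gain no more than a fixed distance for each unit of jump intensity used by the others. This is the term $L/4$.

If one could take $w=v$ in Lemma \ref{lem.relay} and ignore the second entry of the minimum, each coordinate would add $1/v$ to $H_n(v)$. The total would be $v+d/v$, which accounts for the first two terms of $2f_d$. But a ring also pushes the idle coordinates up, so the jumping coordinate must travel farther, by about $(1-n/v^2)^{-1}$. Summing these losses gives the logarithm. The parameter $s$ in \eqref{eq.U} represents the same extra distance.

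Several questions remain. We have not tried to optimize the constants, and we do not know $V$ exactly for $d\geq3$. Nor do we know whether the highest level that can be reached with certainty, less $\sqrt d-\frac18\ln d$, has a limit when $\gamma=1$. Finally, \cite{Hajek} also considers the stronger condition of drift at most $-\mu$ and variation at most $\sigma^2$ per unit time. For one process it leads to the same optimal bound. Our inequalities apply under that condition, with $\gamma=\mu/\sigma^2$. The relay, however, runs its coordinates at very different speeds, so the inequalities may no longer be tight.

\section{Related inequalities}\label{sec.related}

\subsection{The Dubins--Savage inequality}

Dubins and Savage \cite{DS} proved that a square integrable, discrete time martingale with $M_0=0$ satisfies
$$P\{M_k\geq a+\gamma\langle M\rangle_k\text{ for some }k\}\leq\frac1{1+\gamma a}.$$
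In continuous time, let $M^1,\dots,M^d$ be square integrable martingales starting at zero, with each $\langle M^i\rangle$ continuous. Then the processes $Y^i=M^i-\gamma\langle M^i\rangle$ satisfy Condition \ref{cond.main}, and our results give a version of this inequality for $d$ martingales.

In discrete time the two settings differ, although they give the same bound for $d=1$. Let $d\geq2$, $\gamma=1$ and $a=(d-1)/4$. Choose an index $J$ uniformly, and let $M^i_1$ equal $2a$ if $J=i$ and $-1/2$ otherwise. Each $M^i_1$ has mean zero and variance $a$, and $M^J_1=a+\langle M^J\rangle_1$. So in the setting of \cite{DS} a level of order $d$ can be reached with certainty. The order $\sqrt d$ comes from Hajek's condition, which charges for second moments of increments rather than for variances.

\subsection{Maxima in a common filtration}

Tavyrikov, Goeman and de Heide \cite{TGH} showed that a common filtration restricts the joint law of the maxima of $K$ nonnegative martingales. It reduces the correction needed in Simes' test from order $\ln K$ to order $\ln\ln K$. They also compare the maxima with independent ones when the processes move one at a time or conditionally independently.

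In their setting there is no gain for the event that some process crosses a fixed level, as the martingales with terminal values $K\cdot 1_{\{J=i\}}$ show. The proof of \eqref{eq.hajek} attaches a nonnegative supermartingale to each $Y^i$, but that fact alone therefore cannot give the results above.

\subsection{Matrix inequalities and barrier functions}

Maximal inequalities for matrix martingales include Tropp's version of Freedman's inequality \cite{Tropp} and the line-crossing bounds of Howard, Ramdas, McAuliffe and Sekhon \cite{HRMS}. These exponential bounds either assume more than second moments or put the realized squared increments into the boundary. Wang and Ramdas \cite{WR} prove a Ville inequality for positive semidefinite supermartingales. All these results bound a crossing probability by a trace, which is the matrix counterpart of a union bound. We know of no earlier bound under Condition \ref{cond.main} that is informative at levels $o(d)$.

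Several of our tools are borrowed. Passing between a sharp inequality and its value function is the method of Burkholder; see \cite{Osekowski}. The use of Birkhoff's theorem in Lemma \ref{lem.verify} follows Hoffman and Wielandt \cite{HW}. The sum $\sum_i1/(x_i-\tau)$ with a movable $\tau$ is the barrier function of Batson, Spielman and Srivastava \cite{BSS}, and closely related potentials occur in online learning \cite{AB,ALO}. An aimed coordinate in Section \ref{sec.construction} is a time change of the big jump process of \cite{Hajek}.

\end{document}
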